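# CONVOLUTIONS OF NEARLY INFINITELY DIVISIBLE LAWS, AND THE LIMITS OF HUBER'S PROJECTION INDICES

Claude

*Autonomous unpublished manuscript*

Huber proposed that a sum of two independent variables should never receive a higher projection index than both summands. We determine how much sensitivity this requirement costs. The answer rests on two uniform limit theorems for independent real random variables, with no restriction on their number or their moments. If each summand is within Hellinger distance ε of an infinitely divisible law, the sum is within Kolmogorov distance O(ε log⁵(1/ε)) of such a law; this is optimal up to the logarithms. If each is within Kolmogorov distance ε of a normal law, the worst case has exact order ε log(1/ε). We then construct an index that obeys Huber's requirement, never exceeds the Kolmogorov distance to the normal laws, and is at least of order Δ/log(1/Δ) at small Kolmogorov distance Δ from the infinitely divisible laws. No index with the first two properties can improve this order.

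## I. Generalities.

**1. Introduction.** Huber (1985, Section 5.2) asked that a projection index $Q$ be affine invariant and satisfy

$$Q(X+Y)\le \max\{Q(X),Q(Y)\}\tag{1.1}$$

for independent $X,Y$ with finite variances. Related ideas appear in Donoho (1981). The inequality is what makes projection pursuit work on a product distribution: the index reaches its maximum at one of the factors.

Huber's examples were standardized cumulants, Fisher information and entropy; for a recent account see Radojičić, Nordhausen and Oja (2020). All involve the variance, and none is robust. He also reported that the Kolmogorov–Smirnov statistic performs much like the other usual tests of normality, while regarding only indices with property (1.1) as conceptually sound. His bound on the sample size (Section 21), on the other hand, controls just the Kolmogorov distance. How much of that distance can be retained once (1.1) is imposed?

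Let $\nu(F)$ be the Kolmogorov distance from $F$ to the normal laws, and suppose that $0\le Q\le\nu$. One loss is immediate. A normal law convolved with a compound Poisson law of finite variance is the $n$th convolution power of a law with $\nu=O(1/n)$, so $Q$ vanishes on it. Such laws are weakly dense among the infinitely divisible ones. We therefore measure structure by the Kolmogorov distance $\Delta(F)$ to the infinitely divisible laws. It is positive, for instance, for the two-cluster normal mixture of Huber's Section 21, whose characteristic function has a zero.

The question thus becomes how much structure can be built by convolving laws that have almost none. For any number of laws on the line, and small $\varepsilon$, we prove the following.

(1) If every factor is within Hellinger distance $\varepsilon$ of some infinitely divisible law, the convolution has $\Delta\le C\varepsilon\log^5(1/\varepsilon)$. For total variation distance $\varepsilon$, the bound becomes $C\sqrt\varepsilon\log^5(1/\varepsilon)$. Neither power of $\varepsilon$ can be improved.

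(2) If every factor has $\nu\le\varepsilon$, the convolution has $\Delta\le C\varepsilon\log(1/\varepsilon)$, and this order is attained.

The closest earlier results are the uniform limit theorems of Kolmogorov (1956), in their sharp forms. For $n$ identical factors, Arak (1981) obtained the rate $n^{-2/3}$. For factors close to *point masses*, optimal bounds are due to Zaitsev and Arak (1983) and Zaitsev (1983). See Arak and Zaitsev (1988), and for later developments Götze and Zaitsev (2018) and Götze, Zaitsev and Zaporozhets (2019).

Statement (1) extends Zaitsev's theorem from point masses to arbitrary infinitely divisible centers, at a logarithmic cost, by a proof that does not use that theorem. Even for identical factors, combining Arak's rate with the obvious bound $\varepsilon\sqrt n$ gives only $\varepsilon^{4/7}$. The idea is to cut every summand into two weakly correlated halves, make all the halves independent at once, and repeat.

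In Part III these theorems yield an index satisfying (1.1) with $c\Delta/\log(1/\Delta)\le Q\le\nu$ for small $\Delta$, and show that the logarithm is unavoidable. The index is uniformly continuous in Kolmogorov distance, so it can be estimated in all projections simultaneously (Part IV). The construction is theoretical; I have no efficient algorithm for computing it.

**2. Some notation and quoted results.** We use the same letter for a law and its distribution function, and apply functionals to laws and random variables interchangeably. The letters $c,C$ denote positive absolute constants that may change from line to line. Put $\ell(x)=\max\{1,\log(1/x)\}$, and read $x\ell(x)^k$ as $0$ at $x=0$. Let

$$\rho(F,G)=\sup_x|F(x)-G(x)|,\qquad H(F,G)^2=2-2\int\sqrt{dF\,dG}.$$

Recall that $H^2$ is at most twice the total variation distance $\sup_A|F(A)-G(A)|$. With $\mathcal N$ the nondegenerate normal laws and $\mathcal D$ the infinitely divisible laws, define

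$$\nu(F)=\rho(F,\mathcal N),\qquad \Delta(F)=\rho(F,\mathcal D),\qquad h(F)=H(F,\mathcal D).$$

All three are affine invariant. The class $\mathcal D$ is closed under convolution and weak limits. We shall often use

$$\rho(F_1*F_2,G_1*G_2)\le\rho(F_1,G_1)+\rho(F_2,G_2),\qquad \Big|\int f\,d(F-G)\Big|\le\rho(F,G)\int|f'|.$$

The maximal correlation $R(U,V)$ is the supremum of $E\,\varphi(U)\chi(V)$ over functions such that $\varphi(U)$ and $\chi(V)$ have mean $0$ and variance at most $1$.

Five results will be quoted. In (b)–(d), the $X_i$ are independent and $S=\sum X_i$.

(a) *Kolmogorov (1956).* For every $F$ and $n$, $\Delta(F^{*n})\le Cn^{-1/5}$.

(b) *Zaitsev (1983).* If $P(X_i\ne0)\le p$ for all $i$, then $\Delta(S)\le Cp$.

(c) *Zaitsev and Arak (1983).* If each $X_i$ lies in some interval of length $\tau$ with probability at least $1-p$, the Lévy distance from $S$ to $\mathcal D$ is at most $C(p+\tau(1+|\log\tau|))$.

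(d) *Esseen (1968).* With $X_i'$ an independent copy of $X_i$,
$$\sup_xP(x\le S\le x+1)\le C\Big(\sum E\min\{1,(X_i-X_i')^2\}\Big)^{-1/2}.$$

(e) *Witsenhausen (1975).* If the pairs $(U_i,V_i)$ are independent, the maximal correlation between the vectors $(U_i)$ and $(V_i)$ is $\max_iR(U_i,V_i)$.

## II. Two uniform limit theorems.

**3. Decoupling and halving.** We first show that weakly correlated summands may be treated as independent. The dyadic dissection of a triangle used here is the familiar Rademacher–Menshov device; compare Kwapień and Pełczyński (1970).

LEMMA 3.1. *If $U,V$ have laws $F,G$ and $R(U,V)\le r$, with $0<r<1$, then the law of $U+V$ is within Kolmogorov distance $Cr\ell(r)$ of $F*G$.*

PROOF. We may assume $F,G$ continuous. Indeed, adding independent small normal variables to $U$ and $V$ does not increase $R$, and the conclusion survives weak limits.

Fix $z$ and put $Y=z-V$. For $j=1,\dots,k$, cut the line into $2^j$ intervals of equal mass under the average of the laws of $U$ and $Y$, each partition refining the last. Call the intervals of level $k$ cells.

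The event that $U$ lies in an earlier cell than $Y$ is the disjoint union of the events $\{U\in I,Y\in I'\}$, where $I,I'$ are the left and right halves of a common parent. We have

$$|P(U\in I,Y\in I')-P(U\in I)P(Y\in I')|\le r\sqrt{P(U\in I)P(Y\in I')}.$$

By Cauchy–Schwarz these errors add up to at most $r$ on each level. The probability of sharing a cell is at most $2^{1-k}$ under independence, and by the same estimate at most $2^{1-k}+r$ under the actual law. Hence $P(U\le Y)$ differs from its value under independence by at most $(k+1)r+2^{1-k}$. Take $k=\lceil\log_2(1/r)\rceil$. □

The next lemma splits a law into two such summands. Since we shall iterate it, the Hellinger distance must increase only by a factor close to $1$.

LEMMA 3.2. *Let $0<\lambda\le1/2$ and $H(F,G*G)\le\delta\le\lambda/20$. There are variables $U,V$ with a common law $G'$ such that $U+V$ has law $F$, and*

$$H(G',G)\le e^{12\lambda}\delta,\qquad R(U,V)\le C\delta/\lambda^3.$$

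PROOF. Let $\Pi=G\otimes G$. Let $f$ be the density of the absolutely continuous part of $F$ with respect to $G*G$, and put $w_0(x,y)=f(x+y)$. For $0\le w\le w_0$ define

$$\mathcal E(w)=2-2\int\sqrt w\,d\Pi=\int(\sqrt w-1)^2d\Pi+\Big(1-\int w\,d\Pi\Big).$$

Both terms on the right are nonnegative, and $\mathcal E(w_0)=H(F,G*G)^2\le\delta^2$.

We trim $w_0$ twice. First replace it by $0$ wherever $\sqrt{w_0}>1/\lambda$, obtaining $w_1$. Since $t\le4\lambda(t-1)^2$ for $t>1/\lambda$,

$$\mathcal E(w_1)\le(1+8\lambda)\delta^2.$$

Next let $B=\{x:\int\sqrt{w_1(x,y)}\,dG(y)<\lambda\}$. By Jensen's inequality, $\int(\sqrt{w_1(x,y)}-1)^2dG(y)\ge1/4$ for $x\in B$. Thus

$$G(B)\le4\mathcal E(w_1)\le20\delta^2\le\lambda^2/2.$$

Replace $w_1$ by $0$ whenever $x\in B$ or $y\in B$, and call the resulting symmetric function $w$. Then

$$\mathcal E(w)\le\mathcal E(w_1)+4\lambda G(B)\le(1+16\lambda)(1+8\lambda)\delta^2\le e^{24\lambda}\delta^2.\tag{3.1}$$

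The marginal $m(x)=\int w(x,y)\,dG(y)$ vanishes on $B$, while for $x\notin B$,

$$\sqrt{m(x)}\ge\int\sqrt{w(x,y)}\,dG(y)\ge\lambda-G(B)/\lambda\ge\lambda/2.\tag{3.2}$$

Now we restore the missing mass $\eta=1-\int w\,d\Pi$. By (3.1), $\eta\le45\delta^2<1/2$. The image of $w\Pi$ under addition is dominated by $F$, so it equals $F-\eta K$ for some law $K$. Take independent $Y\sim K$ and $Z\sim mG/(1-\eta)$. Draw $(U,V)$ from $w\Pi/(1-\eta)$ with probability $1-\eta$, and let it equal $(Y-Z,Z)$ or $(Z,Y-Z)$ with probability $\eta/2$ each.

Then $U+V$ has law $F$, and the common marginal satisfies $G'\ge mG$. Hence

$$H(G',G)^2\le2-2\int\sqrt m\,dG\le\mathcal E(w),$$

which gives the first assertion.

For the second, let $\varphi,\chi$ have mean $0$ and variance at most $1$ under $G'$. The first branch contributes to $E\,\varphi(U)\chi(V)$ the amount

$$\int(\varphi\otimes\chi)(w-m\otimes m)\,d\Pi+\int\varphi m\,dG\int\chi m\,dG.\tag{3.3}$$

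We have $\|w-1\|_2\le(1+1/\lambda)\sqrt{\mathcal E(w)}\le C\delta/\lambda$. The same bound holds for $\|m-1\|_2$, and therefore, with another constant, for $\|w-m\otimes m\|_2$. The function $w-m\otimes m$ is supported on $B^c\times B^c$. By (3.2), the restrictions of $\varphi,\chi$ to $B^c$ have norms at most $2/\lambda$ in $L^2(G)$. So the first term of (3.3) is at most $C\delta/\lambda^3$.

The measure $G'-mG$ has mass $\eta$ and is dominated by $G'$. Thus $|\int\varphi m\,dG|=|\int\varphi\,d(G'-mG)|\le\sqrt\eta$, and the second term is at most $\eta$.

Finally, $(\eta/2)E\varphi(Y-Z)^2\le1$ and $(1-\eta)E\chi(Z)^2\le1$. By Cauchy–Schwarz the second branch contributes at most $\sqrt\eta$, and so does the third. □

**4. Summands near infinitely divisible laws.** By (e), maximal correlation does not accumulate over independent pairs. Consequently a whole round of halving costs no more than halving one summand.

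THEOREM 4.1. *If $h(F_i)\le\varepsilon$ for $i=1,\dots,n$, then*

$$\Delta(F_1*\cdots*F_n)\le C\varepsilon\,\ell(\varepsilon)^5.$$

*If instead each $F_i$ is within total variation distance $\varepsilon$ of $\mathcal D$, the bound is $C\sqrt\varepsilon\,\ell(\varepsilon)^5$.*

PROOF. The second assertion follows from the first, and we may take $\varepsilon$ positive and small. Choose $D_i\in\mathcal D$ with $H(F_i,D_i)\le2\varepsilon$. Let $D_{ij}\in\mathcal D$ be the $2^j$th convolution root of $D_i$. Put $J=\lceil5\log_2(1/\varepsilon)\rceil$ and $\lambda=1/J$.

Starting with $F_{i0}=F_i$, apply Lemma 3.2 to $F=F_{ij}$ and $G=D_{i,j+1}$, and call the new marginal $F_{i,j+1}$. For $j\le J$, induction gives

$$H(F_{ij},D_{ij})\le2\varepsilon e^{12j\lambda}\le2e^{12}\varepsilon.$$

For small $\varepsilon$ this is below $\lambda/20$, so every application is legitimate. All the pairs produced have maximal correlation at most $C\varepsilon J^3$.

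Define

$$P_j=(F_{1j}*\cdots*F_{nj})^{*2^j}.$$

For $j<J$, represent each of the $n2^j$ factors of $P_j$ by its pair, taking different pairs independent. Let $U$ be the sum of all first coordinates and $V$ the sum of all second coordinates. Then $U+V$ has law $P_j$, while the convolution of the laws of $U$ and $V$ is $P_{j+1}$.

By (e), $R(U,V)\le C\varepsilon J^3$. Lemma 3.1 gives $\rho(P_j,P_{j+1})\le C\varepsilon J^4$. Summing over $j$, and applying (a) to $P_J$, we obtain

$$\Delta(P_0)\le C\varepsilon J^5+C2^{-J/5}\le C\varepsilon\,\ell(\varepsilon)^5.\qquad\square$$

**5. Summands near normal laws.** For normal centers, closeness in Kolmogorov distance is enough, and we can find the exact order. The sum need not be nearly normal, since rare outliers accumulate.

THEOREM 5.1. *If $\nu(F_i)\le\varepsilon$ for $i=1,\dots,n$, then*

$$\Delta(F_1*\cdots*F_n)\le C\varepsilon\,\ell(\varepsilon).$$

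PROOF. Take $\varepsilon$ positive and small, and put $L=\log(1/\varepsilon)$ and $T=2\sqrt L$. After translations, $\rho(F_i,N(0,\sigma_i^2))\le2\varepsilon$.

Call $X_i\sim F_i$ an outlier if $|X_i|>T\sigma_i$. This has probability at most $5\varepsilon$. Let independent variables $U_i$ have the conditional laws of the $X_i$ given that they are not outliers, and put $\mu_i=EU_i$. Then $U_i$ is within Kolmogorov distance $7\varepsilon$ of $N(0,\sigma_i^2)$.

We first show that, for every set $I$ of indices,

$$\rho\Big(\sum_{i\in I}(U_i-\mu_i),\;N\big(0,\textstyle\sum_{i\in I}\sigma_i^2\big)\Big)\le C\varepsilon L.\tag{5.1}$$

Let $B_i$ be the distribution function of $U_i/\sigma_i$ minus the standard normal one. It is bounded by $7\varepsilon$, and outside $[-T,T]$ its absolute value is a normal tail. Hence

$$\int|B_i|\le C\varepsilon T,\qquad\int|xB_i(x)|\,dx\le C\varepsilon T^2.$$

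In particular $a_i=\mu_i/\sigma_i=-\int B_i$ satisfies $|a_i|\le C\varepsilon T$. Integration by parts gives

$$Ee^{isU_i/\sigma_i}-e^{-s^2/2}=-is\int e^{isx}B_i(x)\,dx.$$

This quantity has modulus at most $C\varepsilon T|s|$, and differs from $isa_i$ by at most $C\varepsilon T^2s^2$. Both statements also hold for $(e^{isa_i}-1)e^{-s^2/2}$, because $1-e^{-s^2/2}\le|s|$. Subtracting, we find that the characteristic function $f_i$ of $U_i-\mu_i$ obeys

$$|f_i(u)-e^{-\sigma_i^2u^2/2}|\le\gamma\min\{\sigma_i|u|,\sigma_i^2u^2\},\qquad\gamma=C\varepsilon L.\tag{5.2}$$

We may assume $1\le T\le1/(8\gamma)$.

Rescale so that $\sum_I\sigma_i^2=1$; the empty set needs no proof. Call $i\in I$ large if $\sigma_i>1/T$, and small otherwise. There are at most $T^2$ large indices, and their $\sigma_i$ add up to at most $T$. Replacing their $U_i$ by $N(0,\sigma_i^2)$ variables costs at most $7\varepsilon T^2$, and their $|\mu_i|$ add up to at most $C\varepsilon T^2$. Since the standard normal density is bounded, it suffices to prove (5.1) when $f_i(u)=e^{-\sigma_i^2u^2/2}$ for all large $i$.

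For $|u|\le1/(8\gamma)$ we then have

$$|f_i(u)|\le\exp\big(-\sigma_i^2\min\{|u|,T\}^2/4\big).\tag{5.3}$$

This is clear for large $i$. For small $i$ put $s=\sigma_i|u|$ and use (5.2). If $s\le1$, then $|f_i(u)|\le e^{-s^2/2}+s^2/8\le e^{-s^2/4}$. If $s>1$, then $|f_i(u)|\le e^{-1/2}+1/8\le e^{-1/4}$, which suffices because $\sigma_iT\le1$.

For $|u|\le T$, replacing the factors one at a time gives

$$\Big|\prod_If_i(u)-e^{-u^2/2}\Big|\le\sum_{i\text{ small}}\gamma\sigma_i^2u^2e^{-(1-\sigma_i^2)u^2/4}\le2\gamma u^2e^{-u^2/4}.$$

For $T<|u|\le1/(8\gamma)$, the left side is at most $2e^{-T^2/4}=2\varepsilon$. By the smoothing inequality (Feller, 1971, Section XVI.3), the distance in (5.1) is at most

$$C\int_{|u|\le1/(8\gamma)}\Big|\prod_If_i(u)-e^{-u^2/2}\Big|\frac{du}{|u|}+C\gamma\le C\varepsilon L.$$

This proves (5.1).

Now rescale so that $\sum_{i=1}^n\sigma_i^2=1$, and condition on the set $O$ of outliers and on their values. Put $v=\sum_O\sigma_i^2$. By (5.1), the conditional law of $\sum_{i\notin O}(X_i-\mu_i)$ is within $C\varepsilon L$ of $N(0,1-v)$, hence within $C\varepsilon L+Cv$ of $N(0,1)$.

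Since $Ev\le5\varepsilon$, the law of $\sum(X_i-\mu_i)$ is within $C\varepsilon L$ of $N(0,1)$ convolved with the law of $\sum(X_i-\mu_i)1_{\{i\in O\}}$. By (b), the last law is within $C\varepsilon$ of $\mathcal D$. □

**6. Can the bounds be improved?** A lower bound must exclude all infinitely divisible approximants. We use a linear functional that, to first order, expresses the positivity of the Lévy measure.

Fix a real Schwartz function $s$ with compactly supported Fourier transform and $s(2)\ne0$. Write

$$g(x)=x^4(x-1)^2s(x)^2=\int e^{iux}k(u)\,du,$$

where $k$ is smooth and supported in some interval $[-u_0,u_0]$. Note that $\int u^jk(u)\,du=0$ for $j=0,1,2$. If $D\in\mathcal D$ has characteristic function $e^\psi$ and Lévy measure $\Lambda$, the Lévy–Khintchine formula and Fubini's theorem therefore give

$$\int k\psi\,du=\int g\,d\Lambda\ge0.\tag{6.1}$$

Let $D_0$ be either $N(0,1)$ or the Poisson law with mean $1$, with characteristic function $e^{\psi_0}$. In both cases (6.1) vanishes. Writing $\hat F$ for the characteristic function of $F$, put

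$$W(F)=\int k(u)\hat F(u)e^{-\psi_0(u)}\,du.$$

LEMMA 6.1. *Suppose that $\rho(G_\theta,D_0)\le\theta$ and $W(G_\theta)=-(a+o(1))\theta$ as $\theta\to0$, where $a>0$. Then $\liminf\Delta(G_\theta)/\theta>0$.*

PROOF. We have $W(F)=\int f\,dF$, where $f(x)=\int e^{iux}k(u)e^{-\psi_0(u)}du$ is a real Schwartz function. So $W$ is Lipschitz for $\rho$.

It suffices to consider $D\in\mathcal D$ with $\rho(G_\theta,D)\le\theta$. Then $\rho(D,D_0)\le2\theta$, and both laws put mass $O(\theta)$ outside $[-\ell(\theta),\ell(\theta)]$. Integration by parts over that interval gives $\hat D-\hat D_0=O(\theta\ell(\theta))$, uniformly on $[-u_0,u_0]$ and in $D$.

The function $\psi-\psi_0$ is continuous and vanishes at $0$. For small $\theta$ it is therefore the principal logarithm of $\hat D/\hat D_0$ on $[-u_0,u_0]$, and

$$\hat D/\hat D_0=1+\psi-\psi_0+O(\theta^2\ell(\theta)^2).$$

By (6.1), $W(D)\ge-o(\theta)$. Thus $W(D)-W(G_\theta)\ge(a-o(1))\theta$, and the Lipschitz property finishes the proof. □

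EXAMPLE 6.2. *The logarithm in Theorem 5.1 is needed.* For small $\varepsilon$ let $n=\lfloor\log(1/\varepsilon)\rfloor$, and put

$$F=(1+\varepsilon)N(0,1/n)-\varepsilon\,\mathrm{Unif}[-1,1].$$

This is a probability law, since the density of $N(0,1/n)$ is at least $\sqrt{\varepsilon/(2\pi)}$ on $[-1,1]$. It is within $\varepsilon$ of $N(0,1/n)$, even in total variation.

Take $G=F^{*n}$, $\theta=n\varepsilon$ and $D_0=N(0,1)$. Then $\rho(G,D_0)\le\theta$, and uniformly on bounded sets,

$$\hat G(u)e^{u^2/2}=\Big[1+\varepsilon\Big(1-e^{u^2/(2n)}\frac{\sin u}u\Big)\Big]^n=1+\theta\Big(1-\frac{\sin u}u\Big)+o(\theta).$$

Hence $W(G)=-\frac\theta2\int_{-1}^1g+o(\theta)$. The integral is positive because $g$ is nonnegative, analytic and not identically zero. Lemma 6.1 gives

$$\Delta(F^{*n})\ge c\,\varepsilon\log(1/\varepsilon).$$

The number $n$ is about as large as it can be if each summand is to have mass $\varepsilon$ available for removal at the scale of the whole sum. The removals then add up, and no Lévy measure can imitate them.

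EXAMPLE 6.3. *The powers of $\varepsilon$ in Theorem 4.1 are best possible.* Lower bounds of this order for rare summands are known (Arak and Zaitsev, 1988), but Lemma 6.1 gives a quick derivation.

The Bernoulli law $F$ with parameter $\theta=1/n$ is within total variation distance $\theta^2$ of the Poisson law with mean $\theta$. Thus $h(F)\le\sqrt2\,\theta$. With $G=F^{*n}$ and $D_0$ Poisson, we have $\rho(G,D_0)\le\theta$ and

$$\hat G(u)/\hat D_0(u)=1-\tfrac\theta2(e^{iu}-1)^2+O(\theta^2).$$

So $W(G)=-\frac\theta2g(2)+O(\theta^2)$, and $\Delta(F^{*n})\ge c/n$ for large $n$.

## III. Projection indices—abstract version.

**7. What no index can do.** All laws in the two examples have finite variance, and (1.1) implies $Q(F^{*n})\le Q(F)$. Since $x/\ell(x)$ is increasing, we obtain the following at once.

PROPOSITION 7.1. *Let $Q$ satisfy (1.1) on the laws with finite variance.*

(i) *For every sufficiently small $\varepsilon>0$ there are laws $F,G$, with $F$ within total variation distance $\varepsilon$ of a normal law and $c\varepsilon\ell(\varepsilon)\le\Delta(G)\le\varepsilon\ell(\varepsilon)$, such that $Q(G)\le Q(F)$. In particular, if $Q\le\nu$, then*
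$$Q(G)\le C\Delta(G)/\ell(\Delta(G)).$$

(ii) *If $Q\ge c_0\Delta/\ell(\Delta)$ with $c_0>0$, then for large $n$ the Bernoulli law with parameter $1/n$ has $Q\ge cc_0/(n\log n)$, although it has $h\le\sqrt2/n$ and $\Delta\le n^{-2}$.*

The first statement in (i) concerns only the order in which $Q$ ranks distributions. It cannot be evaded by a monotone transformation of the index.

**8. An index that attains the bound.**

THEOREM 8.1. *There is an affine invariant index $Q$, defined on all laws on the line, that satisfies (1.1) for all independent $X,Y$, and for which*

$$c\,\frac{\Delta(F)}{\ell(\Delta(F))}\le Q(F)\le\min\big\{\nu(F),\;Ch(F)\,\ell(h(F))^4\big\},\tag{8.1}$$

$$|Q(F)-Q(G)|\le C\rho(F,G)^{1/4}.\tag{8.2}$$

By Proposition 7.1, the lower bound has the best order compatible with $Q\le\nu$. Given that lower bound, the Hellinger bound is best possible up to logarithms.

The plan is to measure the distance from $F$ to convolutions of uninteresting laws. Such distances add under convolution, so we divide by a weight that also adds. This borrows from Huber's quotients of subadditive and superadditive functionals, but our weight belongs to the approximant and not to $F$.

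PROOF. For $X,X'$ independent with law $F$, and $\Phi$ the standard normal law, put

$$\kappa(F)=\sup_xP(x\le X\le x+1),\qquad b(F)=1-Ee^{-(X-X')^2/2}=\int(1-|\hat F|^2)\,d\Phi.$$

These are Lipschitz for $\rho$, with constants $2$ and $4$. Moreover $\kappa(F*G)\le\kappa(F)$ and $b(F*G)\le b(F)+b(G)$. By (d), there is an absolute constant $A\ge1$ with

$$\kappa(G_1*\cdots*G_n)\le A\Big(\sum b(G_i)\Big)^{-1/2}.\tag{8.3}$$

For $0<\varepsilon\le1/3$, put $L=\log(1/\varepsilon)$ and $M=A^2/\varepsilon^2$. Call $G$ *plain* (at level $\varepsilon$) if

$$\nu(G)\le\varepsilon,\quad\text{or}\quad h(G)\le\varepsilon/L^4,\quad\text{or}\quad b(G)\le\varepsilon.$$

For $\lambda\ge0$, call $F$ *$\lambda$-admissible* if one of the following holds.

(A) There are plain $G_1,\dots,G_n$, of weight $w=\sum b(G_i)\le M$, with $\rho(F,G_1*\cdots*G_n)\le\lambda w/(4M)$.

(B) $\kappa(F)\le\varepsilon+\lambda$.

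Let $q_\varepsilon(F)$ be the infimum of such $\lambda$. It is less than $1$, vanishes on plain laws, and is invariant under translation and reflection. Define

$$Q(X)=\sup_{0<\varepsilon\le1/3}\ \sup_{t>0}\ \min\{\varepsilon,q_\varepsilon(tX)\}.$$

This is affine invariant.

*The convolution inequality.* Let $F_1,F_2$ be $\lambda$-admissible. If either satisfies (B), so does $F_1*F_2$. Otherwise both satisfy (A), with weights $w_1,w_2$. If $w_1+w_2\le M$, joining the two lists proves (A) for $F_1*F_2$. If $w_1+w_2>M$, then (8.3) gives

$$\kappa(F_1*F_2)\le\varepsilon+2\lambda(w_1+w_2)/(4M)\le\varepsilon+\lambda,$$

which is (B). Thus every $q_\varepsilon$ satisfies (1.1), and so does $Q$.

*Continuity.* Let $\rho(F,F')=\delta$. We claim that

$$|q_\varepsilon(F)-q_\varepsilon(F')|\le16M\delta/\varepsilon.\tag{8.4}$$

This is trivial if $\delta>\varepsilon/8$. Otherwise let $F$ be $\lambda$-admissible with $\lambda\le1$. In case (B), $F'$ is $(\lambda+2\delta)$-admissible. In case (A) with $w\ge\varepsilon/4$, the same list shows that $F'$ is $(\lambda+16M\delta/\varepsilon)$-admissible. In case (A) with $w<\varepsilon/4$,

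$$b(F')\le w+4(w/4+\delta)\le\varepsilon,$$

so $F'$ is plain. By symmetry this proves (8.4). Consequently

$$|Q(F)-Q(F')|\le\sup_\varepsilon\min\{\varepsilon,16A^2\delta/\varepsilon^3\}\le C\delta^{1/4}.$$

*The upper bound.* The first two ways of being plain are scale invariant. A level $\varepsilon$ therefore contributes to $Q(F)$ only if $\varepsilon<\nu(F)$ and $\varepsilon<h(F)L^4$. The latter inequality implies $\varepsilon\le h(F)\ell(h(F))^4$: either $\varepsilon\le h(F)$, or $L\le\ell(h(F))$.

*The lower bound.* It suffices to prove, for $0<\varepsilon\le 1/3$, that

$$Q(F)<\varepsilon\quad\Longrightarrow\quad\Delta(F)\le C\varepsilon L.\tag{8.5}$$

Indeed, if $\Delta(F)>0$, the conclusion of (8.5) fails for $\varepsilon=c\Delta(F)/\ell(\Delta(F))$ with $c$ small.

Consider a convolution of plain laws, and sort its factors into the three kinds. By Theorems 5.1 and 4.1, the convolutions of the first two groups are each within $C\varepsilon L$ of $\mathcal D$.

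A variable $Y$ of the third kind satisfies $E(1-e^{-(Y-y)^2/2})\le\varepsilon$ for some $y$, and hence $P(|Y-y|>1)\le3\varepsilon$. Apply (c) to the variables $\varepsilon Y$ and undo the scaling. The distribution function of the third group is then approximated by an infinitely divisible one, with horizontal error $CL$ and vertical error $C\varepsilon L$. The same follows for the whole convolution.

Now let $X\sim F$ and $Q(F)<\varepsilon$, so that $q_\varepsilon(tX)<\varepsilon$ for all $t$. Whenever $\kappa(tX)>2\varepsilon$, alternative (A) must apply, and $tX$ is within $\varepsilon$ of a convolution of plain laws. For each such $t$ there is therefore $D_t\in\mathcal D$ with

$$F(x-C_1L/t)-\delta\le D_t(x)\le F(x+C_1L/t)+\delta\quad\text{for all }x,\tag{8.6}$$

where $\delta=C_1\varepsilon L$ and $C_1$ is absolute. We may assume $\delta\le1/20$, since otherwise (8.5) is trivial.

Suppose first that $\kappa(tX)\le2\varepsilon$ for some $t$. As $\kappa(tX)\to1$ for $t\to0$, we can choose $t$ with $\kappa(2tX)\le2\varepsilon<\kappa(tX)$. Every interval of length $1/t$ then has $F$-mass at most $4\varepsilon$. So (8.6) gives $\rho(F,D_t)\le\delta+4\varepsilon(C_1L+1)$, as required.

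Otherwise (8.6) holds for all $t$, and we shall let $t\to\infty$ after securing tightness. Choose $r$ such that $D_t([-r,r])\ge1-3\delta$ for all $t\ge1$. Let $\mu_t$ be the mass of the Lévy measure of $D_t$ outside $[-2r,2r]$.

Generate these large jumps at twice their rate, and retain each with probability $1/2$. If there is at least one jump, then, given everything else, at most one of the two decisions about the first jump puts the total in $[-r,r]$. Hence $(1-e^{-2\mu_t})/2\le3\delta$, which gives $\mu_t\le5\delta$.

Deleting the large jumps yields $D_t'\in\mathcal D$ within total variation distance $5\delta$ of $D_t$. These laws have jumps bounded by $2r$, and give mass more than $1/2$ to $[-r,r]$. Their variances are bounded: along a sequence with variance tending to infinity, the standardized laws would converge to $N(0,1)$, and the mass of $[-r,r]$ would tend to zero. By Chebyshev's inequality their means are bounded too.

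Along some sequence $t\to\infty$ they therefore converge weakly to a law $D\in\mathcal D$. By (8.6), $|D-F|\le6\delta$ at all common continuity points, hence everywhere. This proves (8.5). □

NOTE. All the indices with property (1.1) known to Huber were increasing functions of a quotient $S_1/S_2$ of scale functionals, with $S_1^2$ subadditive and $S_2^2$ superadditive. Our index has no such representation on the continuous laws of finite variance, if the function is strictly increasing and $0<S_1,S_2<\infty$.

Suppose it had. Since $Q$ vanishes on gamma laws, $S_1/S_2$ has a common value $r$ on them. Let $Y_n$ be $n$ times a gamma variable of shape $1/n$. Then $Y_n\to0$ in probability, while subadditivity gives $S_1^2(Y_n)\ge nS_1^2(Y_1)$. Take $X$ uniform and independent of $Y_n$. Sub- and superadditivity give $\limsup(S_1/S_2)(X+Y_n)\le r$. But $Q(X)>0$ means that $(S_1/S_2)(X)>r$. Thus $Q(X+Y_n)$ does not tend to $Q(X)$, contrary to (8.2).

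## IV. Finite samples and remaining questions.

**9. How large a sample?** Let $F$ be any law on $\mathbb R^d$, and $F_a$ its projection in direction $a$. Draw $n$ independent points from $F$, and allow at most $\eta n$ of them to be replaced arbitrarily. Write $F_{n,a}$ for the projected empirical law of the altered sample.

The Vapnik–Červonenkis bound for halfspaces, in its form without a logarithmic factor (Devroye and Lugosi, 2001, Chapters 2–4), gives with probability at least $1-\alpha$

$$\sup_a\rho(F_{n,a},F_a)\le\delta,\qquad\delta=\eta+C\sqrt{\frac{d+\log(1/\alpha)}n}.\tag{9.1}$$

COROLLARY 9.1. *On the event (9.1), the index of Theorem 8.1 satisfies $\sup_a|Q(F_{n,a})-Q(F_a)|\le C\delta^{1/4}$. Moreover, for an absolute constant $C_2$, every direction with $\Delta(F_a)\ge C_2\delta\ell(\delta)$ has a strictly higher sample index than every direction in which $F_a$ is nondegenerate normal.*

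PROOF. The first claim is (8.2). A normal direction has $Q(F_{n,a})\le\nu(F_{n,a})\le\delta$. A direction of the other kind has $\Delta(F_{n,a})\ge(C_2-1)\delta\ell(\delta)$. By (8.1) its sample index is at least $c(C_2-1)\delta$, which exceeds $\delta$ if $C_2$ is large. □

Thus, at fixed confidence and without contamination, a sample size of order $d\,\Delta^{-2}\ell(\Delta)^2$ suffices to rank structure of size $\Delta$ above normal noise. Proposition 7.1(i) shows that the threshold $\eta\ell(\eta)$ is unavoidable, already for populations, when a mass $\eta$ may be relocated. It does not show that the logarithm is needed for sampling error alone.

**10. What remains?** I do not know whether the logarithms in Theorem 4.1 can be removed, as they can for the point masses in (b).

One may also weaken its hypothesis to $\Delta(F_i)\le\varepsilon$. Since $Q$ vanishes on $\mathcal D$, (8.2) then gives $Q(F_i)\le C\varepsilon^{1/4}$. By (1.1) and (8.1),

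$$\Delta(F_1*\cdots*F_n)\le C\varepsilon^{1/4}\ell(\varepsilon),$$

again for every $n$. Example 6.3 and Proposition 7.1(ii) rule out exponents above $1/2$, both here and in (8.2). The best exponents in these two statements are left open.

## REFERENCES

ARAK, T. V. (1981). On the convergence rate in Kolmogorov's uniform limit theorem, I and II. *Theory Probab. Appl.* **26**.

ARAK, T. V. and ZAITSEV, A. YU. (1988). Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.* **174**.

DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

DONOHO, D. L. (1981). On minimum entropy deconvolution. In *Applied Time Series Analysis II* (D. F. Findley, ed.). Academic, New York.

ESSEEN, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. verw. Gebiete* **9** 290–308.

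FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

GÖTZE, F. and ZAITSEV, A. YU. (2018). Rare events and Poisson point processes. arXiv:1802.06638.

GÖTZE, F., ZAITSEV, A. YU. and ZAPOROZHETS, D. (2019). An improved multivariate version of Kolmogorov's second uniform limit theorem. arXiv:1912.13296.

HUBER, P. J. (1985). Projection pursuit. *Ann. Statist.* **13** 435–475.

KOLMOGOROV, A. N. (1956). Two uniform limit theorems for sums of independent random variables. *Theory Probab. Appl.* **1** 384–394.

KWAPIEŃ, S. and PEŁCZYŃSKI, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* **34** 43–68.

RADOJIČIĆ, U., NORDHAUSEN, K. and OJA, H. (2020). Notion of information and independent component analysis. *Appl. Math.* **65** 311–330.

WITSENHAUSEN, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28** 100–113.

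ZAITSEV, A. YU. (1983). On the accuracy of approximation of distributions of sums of independent random variables, which are nonzero with a small probability, by means of accompanying laws. *Theory Probab. Appl.* **28**.

ZAITSEV, A. YU. and ARAK, T. V. (1983). On the rate of convergence in Kolmogorov's second uniform limit theorem. *Theory Probab. Appl.* **28** 351–374.
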